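\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\CSsch}{\CS_{\mathrm{scheme}}}
\newcommand{\CSsh}{\CS_{\mathrm{shape}}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Jm}{\mathsf{J}^-}
\newcommand{\JNC}{\mathsf{JNoC}^-}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Sig}{\mathsf{Sig}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dio}{\mathfrak{D}}
\newcommand{\Eq}{\mathfrak{E}}
\newcommand{\step}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sum-Free Realization with One Constant\\ per Axiom Scheme Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dropping the sum operation from justification logic has been proposed as a way of tolerating conflicting obligations. We ask which modal principles can still be given explicit reasons afterwards. If there is one constant for each axiom scheme, this question is undecidable, already for theorems of $\mathsf K$ of modal depth two. A single reduction works for the sum-free versions of $\mathsf{J}$, $\mathsf{JD}$, $\mathsf{JNoC}$, $\mathsf{JT}$, $\mathsf{J4}$, $\mathsf{JD4}$ and $\mathsf{LP}$. It also works for a decidable constant specification under which sum-free $\mathsf{JNoC}$ does tolerate conflicts. Normal realizations behave differently. For this conflict-tolerant logic, and for sum-free $\mathsf J$ with any axiomatically appropriate constant specification, we characterize the normally realizable formulas and show that they form a $\Sigma^p_2$-complete set.
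\end{abstract}

\section{Introduction}

Justification logic replaces the modal formula $\Box A$ by formulas $t:A$, in which a term $t$ names a proof of $A$ or, on the deontic reading, a reason why $A$ is obligatory. A \emph{realization} of a modal formula puts a term in the place of each occurrence of $\Box$. It is \emph{normal} if the negative occurrences receive distinct variables. The modal formula is \emph{realizable} in a justification logic if one of its realizations is provable there. The realization theorems say that the realizable formulas are exactly the theorems of $\mathsf{S4}$ in the case of the Logic of Proofs $\mathsf{LP}$~\cite{Art01}, and those of $\mathsf K$ and $\mathsf{KD}$ in the case of $\mathsf J$ and $\mathsf{JD}$~\cite{Bre00}. Normal realizations suffice for this, and so does a constant specification with one constant for each axiom scheme~\cite{KS19}.

These theorems use the sum $s+t$, which justifies whatever $s$ or $t$ justifies. There are good reasons to do without it. G\"odel's original operations were application and the proof checker (see~\cite{Kuz09}), and sum-free systems are used in epistemic modeling~\cite{Art17,Kru17}. Our starting point is the work of Faroldi, Ghari, Lehmann and Studer~\cite{FGLS} on the axiom $\lnot(t:A\land t:\lnot A)$, by which no reason conflicts with itself. They observe that the sum turns this axiom into a ban on all conflicts, and they propose the sum-free logic $\JNC$ as a way out that still allows every axiom to be justified. This raises the question of how much modal reasoning survives the removal of the sum.

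The closest earlier result is due to Kuznets~\cite{Kuz09}. He proved that, under a weak restriction on the axiomatization of $\mathsf{LP}$, application and the proof checker suffice to realize $\mathsf{S4}$. In $\mathsf{LP}$, however, one constant may justify unrelated axioms, so that a constant can itself act as a sum. We show that if each constant stands for one scheme, then the realizable formulas form an undecidable set (Theorem~\ref{th:main}). The theorem covers the sum-free logics from $\Jm$ to $\mathsf{LP}^-$ defined below and a whole class of constant specifications, including one for which $\JNC$ tolerates conflicts.

Section~\ref{s:over} explains the problem informally. Sections~\ref{s:syn} and~\ref{s:sem} give the syntax and a semantics for several uses of one term. Section~\ref{s:eq} encodes Diophantine equations by equations between terms, Section~\ref{s:red} translates these into a modal formula, and Section~\ref{s:back} recovers a solution from any provable realization. Section~\ref{s:normal} treats normal realizations.

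\section{Reasons without the Sum: An Overview}\label{s:over}

The usual illustration of the sum is the principle
\begin{equation}\label{eq:cases}
\Box p\lor\Box q\to\Box(p\lor q).
\end{equation}
One builds a reason for $p\lor q$ in each of the two cases and adds the results. Without the sum, a single term must describe a derivation in both cases. If constants stand for schemes, the two derivations must then have the same form. For~\eqref{eq:cases} this is impossible (Remark~\ref{r:cases}).

With nested modalities, the derivations themselves speak about terms. Suppose that one of them builds $t$ from $s$, and that a derivation of the same form builds $t'$ from $s'$. We then expect $t=C[s]$ and $t'=C[s']$ for a common context $C$. Constraints of this kind are second-order unification problems, which Goldfarb proved undecidable~\cite{Gol81}. A similar connection underlies undecidability results on the form and length of first-order proofs~\cite{KP88,Bus91}.

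The difficulty is that a modal formula contains no terms, and so cannot ask for two occurrences of $\Box$ to be realized alike. Moreover, the term chosen for a hypothesis may be a long derivation. In one case it is used as a hypothesis, while in another it performs inferences of its own. Thus the two derivations need not have the same form after all. We deal with this by writing down two copies of our constraints and connecting them in series. It turns out that a realization can hide inferences about terms in one of the copies, but not in both (Lemma~\ref{l:links}).

\section{Syntax}\label{s:syn}

Terms and formulas are given by
\[
t::=c\mid x\mid t\cdot t\mid\ !t
\qquad\qquad
F::=p\mid\bot\mid F\to F\mid t:F,
\]
with countably many constants $c$, variables $x$ and atoms $p$. Application associates to the left and implication to the right. We put $\lnot A:=A\to\bot$, $A\lor B:=\lnot A\to B$ and $A\land B:=\lnot(A\to\lnot B)$. A formula $t:F$ is a \emph{box} with \emph{body} $F$. Its subformulas include those of $F$. The \emph{erasure} of a formula is the propositional formula obtained by deleting all prefixes ``$t:$''.

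Fix a finite set of tautology schemes that axiomatizes classical logic with modus ponens. A \emph{sum-free logic} $\Lo$ has these schemes, the scheme \textbf{j}, and any selection of the other four schemes below.
\[
\begin{array}{ll@{\qquad}ll}
\textbf{j}& s:(A\to B)\to(t:A\to s\cdot t:B)\\
\textbf{jd}&\lnot(t:\bot) & \textbf{jt}& t:A\to A\\
\textbf{noc}&\lnot(t:A\land t:\lnot A) & \textbf{j4}& t:A\to\ !t:t:A
\end{array}
\]
The logic $\Jm$ has none of the four, $\JNC$ has \textbf{noc}, and $\mathsf{LP}^-$ has \textbf{jt} and \textbf{j4}. A \emph{constant specification} $\CS$ is a set of pairs $(c,A)$ with $A$ an axiom of $\Lo$. For such a pair we say that $c$ justifies $A$. As in~\cite{FGLS}, the rules of $\Lo_\CS$ are modus ponens and (AN!), which yields $c:A$, $\ !c:c:A$, $\ !!c:\ !c:c:A$, and so on, for $(c,A)\in\CS$. If every axiom is justified by some constant, $\CS$ is \emph{axiomatically appropriate}. In that case the usual induction gives for each theorem $F$ a term $u$ such that $u:F$ is a theorem.

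The \emph{shape} of a formula is its tree of implications, in which atoms, boxes and $\bot$ all count as unlabeled leaves.

\begin{definition}
A constant specification is
\begin{itemize}
\item \emph{separated} if the axioms justified by any one constant are instances of a single scheme;
\item \emph{rich} if any finitely many instances of one scheme that have the same shape are justified by a common constant;
\item \emph{homogeneous} if the axioms justified by any one constant have the same shape.
\end{itemize}
\end{definition}

Let $\CSsch$ have one constant for each scheme, justifying exactly its instances. This is the basic example of a schematically injective specification~\cite{Mil07}. Let $\CSsh$ have one constant for each scheme and each shape, justifying exactly the instances of that shape. Both specifications are decidable, separated and rich, hence axiomatically appropriate. The second is homogeneous, and the next lemma shows that it tolerates conflicts.

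For a set $\Gamma$ of boxes, let $\Gamma^\bullet$ be the least set that contains $\Gamma$ and the conclusions of (AN!) and is closed under \emph{application}: from $s:(A\to B)$ and $t:A$ obtain $s\cdot t:B$.

\begin{lemma}\label{l:tol}
Let $\Lo=\Jm$, or let $\Lo=\JNC$ and $\CS$ be homogeneous. Let $\Gamma$ be a set of boxes whose terms are distinct variables. Every Boolean valuation whose true boxes are those in $\Gamma^\bullet$ satisfies all theorems of $\Lo_\CS$.
\end{lemma}
\begin{proof}
Only \textbf{noc} needs an argument. By induction on $t$, all $F$ with $t:F\in\Gamma^\bullet$ have the same shape (if $t$ begins with $!$, they are all boxes). But $A$ and $\lnot A$ have different shapes.
\end{proof}

So $x:p\land y:\lnot p$ and $x:\bot$ are consistent in $\JNC$ with $\CSsh$. We can now state the main result.

\begin{theorem}[Undecidability]\label{th:main}
Let $\Lo$ be a sum-free logic and let $\CS$ be separated and rich. It is undecidable whether a given theorem of\/ $\mathsf K$ of modal depth two is realizable in $\Lo_\CS$. The problem is $\Sigma^0_1$-hard, by a reduction that depends neither on $\Lo$ nor on $\CS$, and it is $\Sigma^0_1$-complete if $\CS$ is recursively enumerable.
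\end{theorem}

Richness is used only through the following lemma. Call a tuple of formulas \emph{uniformly provable} if it is obtained by componentwise modus ponens from tuples that each consist of equally shaped instances of one scheme. Every tuple of instances of \textbf{j} is uniformly provable. So is every tuple whose components arise from one tautology by replacing atoms with atoms or boxes: make the replacements in a fixed proof of that tautology.

\begin{lemma}\label{l:lift}
If $\CS$ is rich and $(F_1,\dots,F_n)$ is uniformly provable, then there is a term $u$ with $\Lo_\CS\vdash u:F_k$ for all $k$.
\end{lemma}
\begin{proof}
Use a common constant for each tuple of axioms and application for each step of modus ponens.
\end{proof}

\section{Semantics}\label{s:sem}

In this section $\CS$ is separated. We evaluate tuples of formulas, treating a tuple as atomic as soon as its components differ in their main connective. This combines Mkrtychev's models~\cite{Mkr97} with the idea of anti-unification~\cite{Plo70}.

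A tuple of formulas is \emph{mixed} unless its components are all implications, all boxes, or all $\bot$. In particular, every tuple with an atomic component is mixed. We apply $\to$ and $:$ to tuples componentwise. \emph{Checking} is the step from $t:A$ to $!t:t:A$.

\begin{definition}[$n$-model]
An \emph{$n$-model} consists of a set $E$ of $n$-tuples of boxes that is closed under componentwise application and checking, and of a truth value for each mixed $n$-tuple. Truth extends to all $n$-tuples as follows:
\begin{itemize}
\item $(\bot,\dots,\bot)$ is false;
\item $\vec A\to\vec B$ is true iff $\vec A$ is false or $\vec B$ is true;
\item $\vec t:\vec A$ is true iff it belongs to $E$ and $\vec A$ is true.
\end{itemize}
\end{definition}

Every tuple of instances of one scheme is true. For tautology schemes this follows from the first two clauses. For \textbf{jd}, \textbf{noc} and \textbf{jt} we also use the third, and for \textbf{j} and \textbf{j4} the closure of $E$.

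For a set $\Gamma$ of boxes, let $\Gamma^*$ be the closure of $\Gamma\cup\{c:A\mid(c,A)\in\CS\}$ under application and checking (cf.~\cite{Kru06}). A formula $F$ is \emph{justified by $\Gamma$} if $u:F\in\Gamma^*$ for some $u$.

\begin{definition}
A \emph{joint tuple} for $(\Gamma_1,\dots,\Gamma_n)$ is a tuple $(u:F_1,\dots,u:F_n)$, with a single term $u$, such that $u:F_k\in\Gamma_k^*$ for all $k$. It is \emph{initial} if $u:F_k\in\Gamma_k$ for at least one $k$. A \emph{model of} $(\Gamma_1,\dots,\Gamma_n)$ is an $n$-model in which $E$ contains all joint tuples and the body $(F_1,\dots,F_n)$ of every initial joint tuple is true.
\end{definition}

\begin{lemma}[Soundness]\label{l:sound}
In a model of $(\Gamma_1,\dots,\Gamma_n)$, the body of every joint tuple is true.
\end{lemma}
\begin{proof}
We use induction on $u$ and may assume that the tuple is not initial. Then $u$ is not a variable. If $u$ is a constant, the body is a tuple of instances of one scheme, since $\CS$ is separated. If $u=s\cdot t$, every component was obtained by application. So there are joint tuples for $s$ and $t$ with bodies $\vec A\to\vec F$ and $\vec A$, and $\vec F$ is true. If $u={!s}$, the body is a joint tuple for $s$. It lies in $E$, and its own body is true by the induction hypothesis.
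\end{proof}

For $n=1$ the mixed tuples are the atoms. A model of $\Gamma$ satisfies all formulas justified by $\Gamma$, all boxes in $\Gamma^*$, and hence all theorems of $\Lo_\CS$. We use two kinds of models of $\Gamma$. In a \emph{transparent} model, $E$ contains all boxes, so a formula is true iff its erasure is. In a \emph{minimal} model, $E=\Gamma^*$, so a box is true iff it lies in $\Gamma^*$.

\begin{remark}\label{r:cases}
Formula~\eqref{eq:cases} is not realizable with a separated $\CS$. Otherwise minimal models would give $t:(p\lor q)\in\{s:p\}^*\cap\{s':q\}^*$ for some $s,s',t$. Let $E$ contain all pairs of boxes, and let $(p,p)$ and $(q,q)$ be the only false mixed pairs. This is a model of $(\{s:p\},\{s':q\})$ in which $(p\lor q,p\lor q)$ is false.
\end{remark}

The next lemma lets one use of a term restrict its other uses. Let $\Sub(\Gamma)$ be the set of subformulas of bodies of members of $\Gamma$. A model of $\Delta$ is \emph{stable at} a formula $Z$ if each body of a member of $\Delta$ is an implication $A\to B$, different from $Z$, such that
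\begin{itemize}
\item $A$ is false and $Z$ is not a subformula of $A$, or
\item $B$ is true and $Z$ is not a subformula of $B$.
\end{itemize}

\begin{lemma}\label{l:flip}
Let $y:(Z\to Z')\in\Delta^*$ and $y:(P\to Q)\in\Gamma^*$ for some term $y$.
\begin{enumerate}
\item[(a)] Suppose that $(Z',Q)$ is mixed and that $Z$ is true in a model of $\Delta$ that is stable at $Z'$. If $P\in\Sub(\Gamma)$, then $Q\in\Sub(\Gamma)$.
\item[(b)] Suppose that $(Z,P)$ is mixed and that $Z'$ is false in a model of $\Delta$ that is stable at $Z$. If $Q\in\Sub(\Gamma)$, then $P\in\Sub(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\N$ be the given model. Form a $2$-model by putting a pair of boxes into $E$ iff its first component is in the set $E$ of $\N$, and by giving each mixed pair the value of its first component in $\N$. By induction, every pair has the value of its first component.

Suppose that the claim fails. For (a), reset $(F_0,G_0):=(Z',Q)$ to false. For (b), reset $(F_0,G_0):=(Z,P)$ to true. A pair $(F,G)$ can change its value only if $F_0$ is a subformula of $F$ and $G_0$ is a subformula of $G$. As $G_0\notin\Sub(\Gamma)$, pairs with second component in $\Sub(\Gamma)$ keep their values. Hence $(Z\to Z',P\to Q)$ is now false.

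To contradict Lemma~\ref{l:sound}, we show that we have a model of $(\Delta,\Gamma)$. Let $(F,G)$ be the body of an initial joint pair. It was true before the change, since $\Delta$ justifies $F$. If $G$ is a body from $\Gamma$, it is still true. Otherwise $F$ is a body $A\to B$ from $\Delta$. If $G$ is not an implication, the pair is mixed and keeps its value because $F\ne F_0$. If $G=G_1\to G_2$, then by stability $(A,G_1)$ is still false or $(B,G_2)$ is still true.
\end{proof}

\section{Equations between terms}\label{s:eq}

A \emph{context} of arity $m$ is a term that may contain holes $\xi_1,\dots,\xi_m$, each any number of times. It is \emph{full} if every hole occurs. Fix a variable $f$. A \emph{tree context} is built from holes by the operation $(C,C')\mapsto f\cdot C\cdot C'$.

A \emph{term system} is a finite set of equations $w_0=F(w_1,\dots,w_m)$, where the $w_i$ are unknowns and $F$ is a function symbol of arity $m\in\{2,3\}$. A \emph{solution} assigns terms to the unknowns and full contexts to the function symbols so that the two sides of each equation become identical. A \emph{tree solution} uses only tree contexts.

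A \emph{Diophantine system} is a finite set of equations $a=1$, $a+b=c$ and $ab=c$ between unknowns. Solvability in positive integers is $\Sigma^0_1$-complete~\cite{Mat93}. We adapt Goldfarb's encoding~\cite{Gol81}. His theorem does not apply directly, because term systems have no fixed function symbols: even the pairing operation is an unknown context.

\begin{lemma}\label{l:dio}
From a Diophantine system $\Dio$ one can compute a term system $\Eq$ with the following properties. If $\Dio$ is solvable, then $\Eq$ has a tree solution. If $\Eq$ has a solution, then $\Dio$ is solvable.
\end{lemma}
\begin{proof}
By adding equations $e=1$ and $ae=a$, we may assume that every unknown is the first factor of some product. Take a binary symbol $G$, a binary symbol $F_a$ for each unknown $a$, and a separate ternary symbol $L$ for each product equation. Write $F_a(x)$ for $F_a(x,x)$ and $U(x)$ for $G(G(x,x),G(x,x))$. Translate the three kinds of equations, respectively, into the identities
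\begin{gather}
F_a(x)=U(x),\qquad\qquad F_a(F_b(x))=F_c(x),\notag\\
L\bigl(x,y,G(G(F_a(x),F_c(y)),z)\bigr)=G\bigl(G(x,y),L(U(x),F_b(y),z)\bigr).\label{eq:mult}
\end{gather}
Take an unknown $o$, and replace each of $x,y,z$ by $o$ or by $G(o,o)$ in all possible ways. Then name all compound subexpressions by new unknowns, using the same name for the two sides of an equation. The result is $\Eq$.

Suppose that $\Dio$ has a solution. Put $G:=f\cdot\xi_1\cdot\xi_2$. The iterate $U^a(x)$ has the form $G(T(x),T(x))$, and we put $F_a:=G(T(\xi_1),T(\xi_2))$. For $ab=c$, let $R_l:=G(U^l(x),U^{lb}(y))$ and
\[
L(x,y,z):=G(R_0,G(R_1,\dots G(R_{a-1},z)\dots)).
\]
Both sides of~\eqref{eq:mult} are then the list $R_0,\dots,R_a$ followed by $z$. The other identities are clear, so any value of $o$ gives a tree solution.

Conversely, take a solution of $\Eq$, and regard $x,y,z$ as variables that do not occur in it. Two different terms are made equal by at most one substitution for $x$. Indeed, at a topmost position where they differ, one must have $x$ and the other a term without $x$, and the latter is the required value. As $G$ is full, $o\ne G(o,o)$. Treating $x,y,z$ one after the other, we conclude that the identities themselves hold.

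For a term $T$ that contains exactly one of the variables $x,y,z$, let $\delta(T)$ be the greatest depth at which this variable occurs. Then $\delta$ is additive under composition. Put $D:=\delta(G(x,x))\ge1$ and $\bar a:=\delta(F_a(x))/2D>0$. Since $\delta(U(x))=2D$, the numbers $\bar a$ satisfy the equations of the first two kinds. It remains to deduce from~\eqref{eq:mult} that $\bar a$ is an integer and that $\bar a\bar b=\bar c$.

A \emph{fork} is a term $S\cdot S'$ or $S'\cdot S$ where, among $x,y,z$, exactly $x$ occurs in $S$ and exactly $y$ occurs in $S'$. Its \emph{signature} is $(\delta(S),\delta(S'))$. Let $\Sig(T)$ be the set of signatures of forks that are subterms of $T$, and put
\[
\Sigma:=\Sig(G(x,y)),\qquad\Lambda:=\Sig(L(x,y,z)).
\]
A minimal subterm of $G(x,y)$ that contains both variables is a fork, so $\Sigma\neq\emptyset$. The first coordinates in $\Sigma$ lie between $0$ and $D-1$.

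Substituting $F_a(x)$ for $x$ and $F_c(y)$ for $y$ shifts all signatures by $\mu:=2D(\bar a,\bar c)$, and it neither creates nor destroys forks. Likewise, substituting $U(x)$ and $F_b(y)$ shifts them by $\nu:=2D(1,\bar b)$. A term that contains $z$, or both $x$ and $y$, cannot occur properly inside a fork. Since all contexts are full, taking $\Sig$ on both sides of~\eqref{eq:mult} therefore gives
\[
\Lambda\cup(\Sigma+\mu)=\Sigma\cup(\Lambda+\nu).
\]
Given $\sigma\in\Sigma$, let $l\ge0$ be least with $\sigma+l\nu\notin\Lambda$. Then $\sigma+l\nu$ belongs to the right side, hence to $\Sigma+\mu$. The first coordinates give $|l-\bar a|<1/2$, so $l$ does not depend on $\sigma$. Thus $\Sigma+l\nu\subseteq\Sigma+\mu$. As $\Sigma$ is finite and nonempty, $\mu=l\nu$. This means that $\bar a=l$ and $\bar c=l\bar b$.
\end{proof}

\section{From equations to modal formulas}\label{s:red}

Fix a nonempty term system $\Eq$. We build a modal formula $\varphi_\Eq$ in three steps.

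\paragraph{Tables.}
Take atoms $r$ and $p_I$ for $I\subseteq\{1,2,3\}$, and put $\tau_I:=r\to p_I$. Let $\Theta=\{\theta_1,\dots,\theta_{49}\}$ consist of the formulas $\tau_I\to\tau_J\to\tau_{I\cup J}$ with $I,J\neq\emptyset$. For each unknown $w$ and each $I$ there is a \emph{port} $(w,I)$ of \emph{type} $\tau_I$. For each $I\neq\emptyset$ there is also a port $(\star,I)$ of type $\tau_I\to\tau_\emptyset$. A \emph{row} is a sequence of ports $\pi_1,\dots,\pi_m\Rightarrow\pi_0$. We group rows into \emph{tables}.
\begin{itemize}
\item The table of an unknown $w$ has, for each $I\ne\emptyset$, the row
\[(\star,I),\ (w,I)\Rightarrow(w,\emptyset).\]
\item The table of a symbol $F$ has, for each equation $w_0=F(w_1,\dots,w_m)$, the row
\[(w_1,\{1\}),\dots,(w_m,\{m\})\Rightarrow(w_0,\{1,\dots,m\}).\]
\end{itemize}
Every type is falsifiable, and within a table the types in one column have the same shape. Every row has two further properties.
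\begin{enumerate}
\item[(R1)] The type of $\pi_0$ follows from $\Theta$ and the types of $\pi_1,\dots,\pi_m$, and none of these $m$ types can be omitted.
\item[(R2)] For each $i\ge1$, some valuation makes the type of $\pi_i$ true and the types of all other ports of the row, including $\pi_0$, false.
\end{enumerate}
To check them, let $r$ be true. In the table of an unknown, use the valuation with all $p_J$ false and the one with only $p_\emptyset$ false. In the table of a symbol, make $p_J$ true iff $i\notin J$ for (R1), and iff $J=\{i\}$ for (R2).

\paragraph{Cells and demands.}
A \emph{cell} is a modal formula that will be placed in $\varphi_\Eq$ exactly once. Different cells may be occurrences of the same formula. Each cell is either a \emph{hypothesis} or a \emph{goal}. A \emph{demand} $(\Gamma,H)$ consists of a set $\Gamma$ of hypotheses and a goal $H$.

Take new atoms $g_0,\dots,g_3$. Each port, say of type $\tau$, has four hypotheses of its own: the \emph{inputs} $\Box(g_i\to\Box\tau)$ for $i=1,2,3$, and the \emph{output} $\Box(\Box\tau\to g_0)$. An input and the output of the same port form a \emph{link}. Each table has one goal
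\[
\Box(\Box\theta_1\to\dots\to\Box\theta_{49}\to g_1\to\dots\to g_m\to g_0).
\]
Each row of the table gives a demand with this goal. Its hypotheses are the $i$th input of $\pi_i$, for $1\le i\le m$, and the output of $\pi_0$.

Now make a second copy of all this, with new, primed atoms, and take one more atom $h$. For each link of the first copy, with input atom $g_i$, and each link of the second copy, with input atom $g'_j$, add two hypotheses and a goal:
\[
\Box(h\to g_0\to g'_j),\qquad\Box(g_i\to g'_0),\qquad\Box(h\to g_i\to g'_0).
\]
Add two \emph{series demands} with this goal. The first has the four cells of the two links and the first new cell as its hypotheses. The second has only the second new cell.

\paragraph{The formula.}
With a new atom $e_H$ for each cell $H$, let $\varphi_\Eq$ be
\[
\bigwedge_{H\text{ hypothesis}}(e_H\to H)\ \land\bigwedge_{H\text{ goal}}(H\to e_H)\ \to\bigwedge_{(\Gamma,H)\text{ demand}}\Bigl(\bigwedge_{H'\in\Gamma}e_{H'}\to e_H\Bigr).
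\]
It has modal depth two and follows propositionally from the formulas $\bigwedge\Gamma\to H$ for the demands $(\Gamma,H)$. These are theorems of $\mathsf K$, by (R1) in the case of rows. Hence $\mathsf K\vdash\varphi_\Eq$.

\begin{lemma}\label{l:forward}
If $\CS$ is rich and $\Eq$ has a tree solution, then $\varphi_\Eq$ is realizable in $\Lo_\CS$.
\end{lemma}
\begin{proof}
It suffices to realize the cells so that $\bigwedge\Gamma\to H$ becomes provable for each demand. Write $w$ for the value of the unknown $w$. In both copies, realize the inner $\Box$ in the cells of a port by $w$ if the port is $(w,I)$ with $I\ne\emptyset$, by $f\cdot w$ if it is $(w,\emptyset)$, and by $f$ if it is $(\star,I)$. Realize each $\Box\theta_l$ as $f:\theta_l$. By Lemma~\ref{l:lift} there is a term $\iota$ such that $\iota:(g\to g)$ is provable for all the atoms $g=g_i,g'_i$. Realize the outer $\Box$ of all inputs and outputs by $\iota$.

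Consider a table, and let $X^k_1,\dots,X^k_m,Y^k$ be the inner boxes of its $k$th row. The tuple with components
\[
f:\theta_1\to\dots\to f:\theta_{49}\to X_1^k\to\dots\to X_m^k\to Y^k
\]
is uniformly provable. For an unknown, this takes one tuple of instances of \textbf{j}. For a symbol, follow its tree context: a subcontext whose set of holes is $I$ justifies $\tau_I$ in every row, and each node takes two tuples of instances of \textbf{j}. The propositional reasoning is the same in all rows. Let $B$ be the realized body of the goal. It follows that the tuple with components
\[
(g_1\to X^k_1)\to\dots\to(g_m\to X^k_m)\to(Y^k\to g_0)\to B
\]
is uniformly provable. With $u$ from Lemma~\ref{l:lift}, the term $u\cdot\iota\cdots\iota$, with $m+1$ copies of $\iota$, realizes the goal for all rows.

For a pair of series demands, realize $\Box(g_i\to g'_0)$ by a variable $d$. Realize $\Box(h\to g_0\to g'_j)$ by a term $v$ such that $d:(g_i\to g'_0)\to v:(h\to g_i\to g'_0)$ is provable. Let $X,X'$ be the inner boxes of the two links. Apply Lemma~\ref{l:lift} to the two instances of the tautology
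\begin{multline*}
(A_1\to A_2)\to(A_2\to A_3)\to(h\to A_3\to A_4)\\
\to(A_4\to A_5)\to(A_5\to A_6)\to h\to A_1\to A_6
\end{multline*}
in which $(A_1,\dots,A_6)$ is $(g_i,X,g_0,g'_j,X',g'_0)$ and $(g_i,g_i,g_i,g'_0,g'_0,g'_0)$. With the resulting $u$, the term $u\cdot\iota\cdot\iota\cdot v\cdot\iota\cdot\iota$ realizes the goal for both demands.
\end{proof}

\section{From realizations to solutions}\label{s:back}

Let $\CS$ be separated, and fix a realization of $\varphi_\Eq$ that is provable in $\Lo_\CS$. From now on we identify cells with their realizations.

\begin{lemma}\label{l:demand}
For every demand $(\Gamma,H)$ we have $H\in\Gamma^*$.
\end{lemma}
\begin{proof}
Make $g_0,g'_0$ true, and make $h$ and the other atoms $g_i,g'_i$ false. Then all bodies of hypotheses are true, so $E=\Gamma^*$ gives a minimal model of $\Gamma$. For hypotheses $H'$ let $e_{H'}$ be true iff $H'$ is one of the cells of $\Gamma$, and for goals $H'$ let it be true iff $H'$ is not the cell $H$. The consequent of the realized formula is false, so some conjunct of its antecedent is false. This can only be $H\to e_H$. Thus $H$ is true.
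\end{proof}

\begin{definition}
A term $y$ is \emph{passive} if the following holds for every set $\Gamma$ of boxes and every $y:(P\to Q)\in\Gamma^*$: if one of $P,Q$ is in $\Sub(\Gamma)$ and the other is a box, then both are in $\Sub(\Gamma)$. A link consisting of $y:(g_i\to X)$ and $y'\!:(Y\to g_0)$ is \emph{exact} if $X=Y$ and both $y$ and $y'$ are passive. The same definition applies to the second copy.
\end{definition}

\begin{lemma}\label{l:links}
In one of the two copies, all links are exact.
\end{lemma}
\begin{proof}
Otherwise choose an inexact link in each copy. The hypotheses of their series demands are
\begin{align*}
\Gamma&=\{y_1:(g_i\to X),\ y_2:(Y\to g_0),\ y_3:(h\to g_0\to g'_j),\\
&\qquad y_4:(g'_j\to X'),\ y_5:(Y'\to g'_0)\},\\
\Delta&=\{d:(g_i\to g'_0)\},
\end{align*}
for certain terms $y_1,\dots,y_5,d$. We construct a model of $(\Gamma,\Delta)$ that falsifies $(B,B)$ for $B:=h\to g_i\to g'_0$. This contradicts Lemmas~\ref{l:sound} and~\ref{l:demand}.

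Let $\N_0,\N_1,\N_2$ be minimal models of $\Delta$ in which $h$ is true and $(g_i,g'_0)$ has the values $(1,1)$, $(0,1)$ and $(0,0)$, respectively. They agree on all boxes. We first show, for $l\in\{0,1\}$:
\begin{enumerate}
\item[(\dag)] If $y:(Z\to Z')\in\Delta^*$, where $Z$ is true in $\N_l$ and $Z'$ is false in $\N_{l+1}$, then $y$ is passive.
\end{enumerate}
Since $Z\to Z'$ holds in both models, $Z$ and $Z'$ are both true in $\N_l$ and both false in $\N_{l+1}$. So neither is a box, and neither is $g_i\to g'_0$. Moreover, neither is $g'_0$ if $l=0$, and neither is $g_i$ if $l=1$. Hence both models are stable at $Z$ and at $Z'$, and Lemma~\ref{l:flip} yields (\dag).

Next we assign ranks along the sequence
\[
g_i,\ X,\ Y,\ g_0,\ g'_j,\ X',\ Y',\ g'_0 .
\]
The rank starts at $0$ and rises to $1$ at one chosen place where the first link fails to be exact: after $g_i$ if $y_1$ is not passive, after $X$ if $X\ne Y$, or after $Y$ if $y_2$ is not passive. It rises to $2$ in the same way within the second link. Equal formulas receive equal ranks, as the copies share no atoms. All formulas outside the sequence have rank $1$.

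Let $E$ consist of the pairs of boxes whose second component lies in $\Delta^*$. Let $(h,Z)$ be true iff $Z=h$. Let any other mixed pair $(F,Z)$ have the value of $Z$ in $\N_l$, where $l$ is the rank of $F$. If $F$ belongs to the sequence, this description holds for all $Z$. Indeed, the only unmixed case is that of two boxes. All subformulas of a type have rank $1$, so in this case $(F,Z)$ has the value of $Z$ in $\N_1$, which is also its value in $\N_l$.

We check the bodies of the initial joint pairs. First consider $(F\to F',T)$, where $y:(F\to F')$ is a cell of one of the two links and $y:T\in\Delta^*$. Then $T$ is true in all three models. If $T$ is not an implication, the pair is mixed and true. If $T$ is an implication, the pair could be false only if the rank rises from $F$ to $F'$. But then $y$ is not passive, and (\dag) shows that the pair is true. For $(h\to g_0\to g'_j,T)$, the only nontrivial case is $T=h\to T'$. Then $T'$ holds in $\N_1$, and $(g_0\to g'_j,T')$ is true because $g_0$ and $g'_j$ have rank $1$.

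Now consider $(T,g_i\to g'_0)$, where $\Gamma$ justifies $T$. Take a transparent model in which the atoms of the first copy are true, while $h$, $g'_j$, $g'_0$ and the type of the second link are false. It is a model of $\Gamma$, so it satisfies $T$. It also satisfies the formulas of rank $0$ and falsifies those of rank $2$. In particular $T\neq h$, so the pair is true if $T$ is not an implication. If $T=T_1\to T_2$ and the pair were false, then $T_1$ would have rank $0$, and $T_2$ would be $h$ or have rank $2$. Thus $T$ would be false in the transparent model, which is impossible.

So we have a model of $(\Gamma,\Delta)$. In it $(h,h)$ and $(g_i,g_i)$ are true and $(g'_0,g'_0)$ is false. Hence $(B,B)$ is false.
\end{proof}

From here on we use only the tables of a copy whose links are all exact, and we omit primes. The four cells of a port contain the same inner box. We call its term the \emph{value} of the port.

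\begin{lemma}\label{l:table}
Let a table have $n$ rows, and let $s_1^k,\dots,s_m^k\Rightarrow t^k$ be the values in row $k$. There is a full context $C$ such that $t^k=C[s^k_1,\dots,s^k_m]$ for all $k$.
\end{lemma}
\begin{proof}
Let $\Gamma_k$ be the set of hypotheses of row $k$. Their bodies are $g_i\to X_i^k$, for $1\le i\le m$, and $Y^k\to g_0$, where $X^k_i$ has the term $s^k_i$ and $Y^k$ has the term $t^k$. Write $\vec X_i$ and $\vec Y$ for the corresponding $n$-tuples, and $\vec g_i$ for $(g_i,\dots,g_i)$.

We need the following models of $\Gamma_k$. For $1\le i\le m$, let $\N^i_k$ be transparent, with a valuation as in (R2), with $g_i$ true, and with the other $g_j$ false. Among the antecedents and consequents of the bodies of $\Gamma_k$, it satisfies only $g_i$ and $X^k_i$. As it falsifies the body of $Y^k$, we have $Y^k\notin\Gamma_k^*$. So there is also a minimal model $\N^0_k$ of $\Gamma_k$ in which all $g_j$ are false and all other atoms are true. It falsifies all those antecedents and is stable at $g_0$.

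Write $\vec P\step\vec Q$ if $\vec P\to\vec Q$ is the body of an initial joint tuple for $(\Gamma_1,\dots,\Gamma_n)$. The term of that tuple is passive. Every model of $\Gamma_k$ that satisfies $P_k$ satisfies $Q_k$, and for some $k$ the formula $P_k\to Q_k$ is a body from $\Gamma_k$. Let $\mathcal A$ be the set of tuples reachable from one of $\vec g_1,\dots,\vec g_m$, and let $\mathcal B$ be the set of tuples from which $\vec g_0$ is reachable, in both cases in zero or more steps.

\medskip
\emph{Claim 1. Every tuple of boxes in $\mathcal A$ is one of the $\vec X_i$.}

Let $\vec g_i=\vec P^0\step\dots\step\vec P^\ell$ end in a tuple of boxes. Every $P^l_k$ is true in $\N^i_k$. Hence each $\vec P^l$ with $l<\ell$ has $g_i$ as a component. We show by induction on $l$ that $P^l_k\in\Sub(\Gamma_k)$ for all $k$. This is clear for $l=0$, and the last step follows from passivity. For an earlier step $\vec P^l\step\vec P^{l+1}$, choose $j$ with $P^{l+1}_j=g_i$. The transparent model of $\Gamma_j$ with all atoms true is stable at $g_i$ and satisfies all of $\Sub(\Gamma_j)$, in particular $P^l_j$. So Lemma~\ref{l:flip}(a) applies with $\Delta=\Gamma_j$, $Z=P^l_j$ and $Z'=g_i$, and gives $P^{l+1}_k\in\Sub(\Gamma_k)$. Finally, $X_i^k$ is the only box in $\Sub(\Gamma_k)$ that is true in $\N^i_k$.

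\medskip
\emph{Claim 2. Every tuple of boxes in $\mathcal B$ equals $\vec Y$.}

Let $\vec P^\ell\step\dots\step\vec P^0=\vec g_0$ start with a tuple of boxes. Every $P^l_k$ is false in $\N^0_k,\dots,\N^m_k$. Hence each $\vec P^l$ with $l<\ell$ has $g_0$ as a component. Again $P^l_k\in\Sub(\Gamma_k)$ follows by induction on $l$. For $l+1=\ell$ we use passivity. For $l+1<\ell$ we choose $j$ with $P^{l+1}_j=g_0$ and apply Lemma~\ref{l:flip}(b) with the model $\N^0_j$, $Z=g_0$ and $Z'=P^l_j$. Finally, $Y^k$ is the only box in $\Sub(\Gamma_k)$ that is false in all the $\N^i_k$.

\medskip
We now define an $n$-model. Let $E$ consist of all tuples with components
\[
C[s_1^k,\dots,s_m^k]:F_k\qquad(1\le k\le n),
\]
where $C$ is any context and, for each $k$, the erasure of $F_k$ follows tautologically from $\Theta$, the erased bodies of $\Gamma_k$, and the bodies of those $X^k_i$ for which $\xi_i$ occurs in $C$. This set is closed under application and checking. It contains all joint tuples, as we see from transparent models and contexts without holes.

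Call a tuple \emph{quiet} if all its components hold in the transparent model where $g_1,g_2,g_3$ are false and all other atoms are true. This is a model of every $\Gamma_k$, so $\step$ preserves quietness. All tuples in $E$ are quiet. Declare a mixed tuple true iff it lies in $\mathcal A$, or it is quiet and lies outside $\mathcal B$.

A tuple whose $k$th component holds in $\N^0_k$ lies outside $\mathcal B$. Therefore all tuples of atoms $p_I$ are true, and so is every mixed tuple whose $k$th component is justified by $\Gamma_k$ for each $k$. The types in one column have the same shape and end in atoms $p_I$. So the body of $\vec X_i$ is true. Taking $C=\xi_i$, we see that $\vec X_i$ is true. In the same way $(u:\theta,\dots,u:\theta)$ is true for every term $u$ and every $\theta\in\Theta$.

Suppose that $\vec Y\notin E$. We show that we then have a model of $(\Gamma_1,\dots,\Gamma_n)$. Mixed bodies of initial joint tuples have just been treated. So let $\vec P\step\vec Q$ with $\vec P$ true. Each of $\vec P,\vec Q$ has an atom or a box as a component, and so is mixed or a tuple of boxes.
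\begin{itemize}
\item If $\vec P\in\mathcal A$, then $\vec Q\in\mathcal A$. So $\vec Q$ is true, by definition or by Claim~1.
\item Otherwise $\vec P$ is quiet and outside $\mathcal B$. For mixed $\vec P$ this holds by definition, and for a tuple of boxes it follows from $\vec P\in E$ and Claim~2. Hence $\vec Q$ is quiet and outside $\mathcal B$. No component of $\vec P$ is one of $g_1,\dots,g_m$, so some $P_k\to Q_k$ is $Y^k\to g_0$. Thus $\vec Q$ is mixed, and therefore true.
\end{itemize}
By Lemmas~\ref{l:sound} and~\ref{l:demand}, the tuple consisting of $n$ copies of the body of the goal is true. All its antecedents are true, so $\vec g_0$ is true. But $\vec g_0\in\mathcal B$, and $\vec g_0\notin\mathcal A$ because $g_0$ is false in every $\N^i_k$. This is a contradiction.

Hence $\vec Y\in E$, which provides a context $C$ with $t^k=C[s_1^k,\dots,s_m^k]$ for all $k$. The erased bodies of $\Gamma_k$ can be satisfied by a choice of the atoms $g_j$ alone, and these occur neither in $\Theta$ nor in the types. So by (R1) every hole occurs in $C$.
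\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given a nonempty Diophantine system $\Dio$, compute $\Eq$ as in Lemma~\ref{l:dio} and form $\varphi_\Eq$. If $\Dio$ is solvable, then $\varphi_\Eq$ is realizable by Lemma~\ref{l:forward}.

Conversely, take a provable realization and apply Lemma~\ref{l:table} to every table of the exact copy. In the table of an unknown $w$, all rows end in the same port, and $\xi_2$ occurs in the context. Hence the ports $(w,I)$ with $I\neq\emptyset$ all have the same value. Assign this value to $w$, and assign to each function symbol the context of its table. This solves $\Eq$, so $\Dio$ is solvable.

If $\CS$ is recursively enumerable, we can list the realizable formulas by listing the theorems of $\Lo_\CS$.
\end{proof}

\begin{corollary}\label{c:size}
Let $\Lo$ be sum-free and let $\CS$ be separated and rich. No computable function of a realizable modal formula bounds the size of its smallest provable realization in $\Lo_\CS$.
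\end{corollary}
\begin{proof}
Each number $\bar a$ extracted above is at most the depth of a term of the realization. A computable bound would thus reduce the solvability of $\Dio$ to a finite search.
\end{proof}

\section{Normal realizations}\label{s:normal}

In Lemma~\ref{l:forward}, different hypotheses share a term. Normal realizations forbid this, and for them we obtain a finite criterion.

Fix a modal formula $\varphi$. An occurrence of a subformula $\Box\psi$ is \emph{positive} if it lies in the antecedent of an even number of implications, and \emph{negative} otherwise. Its \emph{level} is the number of modalities in whose scope it lies. Take a new atom $q_\alpha$ for each such occurrence $\alpha$. For a subformula $\psi$, let $\psi^\flat$ result from replacing each outermost $\alpha$ in it by $q_\alpha$. If $\alpha$ is $\Box\psi$, put $B_\alpha:=\psi^\flat$.

\begin{definition}[Support]
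A \emph{support} for $\varphi$ assigns to some of the positive occurrences $\beta$ a set $S_\beta$ of negative occurrences of the same level. It is required that the clauses $\bigwedge_{\alpha\in S_\beta}q_\alpha\to q_\beta$ together tautologically imply $\varphi^\flat$ and each of the formulas $\bigwedge_{\alpha\in S_\beta}B_\alpha\to B_\beta$.
\end{definition}

Thus every derived obligation must rest on one fixed set of given obligations, whichever case applies.

\begin{theorem}\label{th:normal}
Let $\CS$ be axiomatically appropriate. Let $\Lo=\Jm$, or let $\Lo=\JNC$ and $\CS$ be homogeneous. A modal formula has a provable normal realization in $\Lo_\CS$ iff it has a support. This property is $\Sigma^p_2$-complete.
\end{theorem}
\begin{proof}
Given a support, realize the negative occurrences by distinct variables $x_\alpha$. We treat the positive occurrences by decreasing level, so that each clause becomes provable when its atoms are replaced by the realized occurrences. Suppose that $S_\beta$ is defined. Then $\bigwedge_{\alpha\in S_\beta}B_\alpha\to B_\beta$ follows already from the clauses of the next level, since the remaining clauses use other atoms and are satisfiable. So its realized version, with the conjunction written as iterated implication, is provable and is justified by some term $u$. Realize $\beta$ by applying $u$ to the $x_\alpha$ with $\alpha\in S_\beta$. If $S_\beta$ is undefined, use any term. The clauses of level $0$ then yield the realization of $\varphi$.

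Conversely, take a provable normal realization, and identify occurrences with the boxes that realize them. Let $\Gamma_l$ be the set of negative occurrences of level $l$. If a positive $\beta$ of level $l$ lies in $\Gamma_l^\bullet$, let $S_\beta$ consist of the $\alpha\in\Gamma_l$ whose variable occurs in the term of $\beta$. As there is no sum, every derivation of $\beta$ in $\Gamma_l^\bullet$ uses exactly the hypotheses in $S_\beta$. In particular, their bodies provably imply the body of $\beta$.

Let $\chi$ be one of these provable implications, or the realization itself, and let $l$ be the level of its outermost boxes. Let $v$ be a valuation that satisfies all clauses, and put $\Gamma:=\{\alpha\in\Gamma_l\mid v(q_\alpha)=1\}$. By Lemma~\ref{l:tol}, $\chi$ is true when its atoms are evaluated by $v$ and its boxes by membership in $\Gamma^\bullet$. At level $l$, a negative $\alpha$ then has the value $v(q_\alpha)$. A positive $\beta$ is true only if $S_\beta$ is defined and contained in $\Gamma$, hence only if $v(q_\beta)=1$. By monotonicity in the positive occurrences, $v$ satisfies $\chi^\flat$. So we have a support.

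A support has polynomial size and can be checked in coNP, which gives the upper bound. For hardness we use the $\Sigma^p_2$-complete problem of deciding whether $\exists a_1\dots a_n\forall\vec b\,\psi$ is true for a propositional $\psi$~\cite{Sto76}. With new atoms $p_i$, consider
\[
\bigwedge_{i\le n}\bigl((a_i\to\Box p_i)\land(\lnot a_i\to\Box p_i)\land\lnot\Box p_i\bigr)\to\psi .
\]
Each $\Box p_i$ has one positive occurrence $\beta_i$ and two negative occurrences, guarded by $a_i$ and $\lnot a_i$. Given suitable values of the $a_i$, let $S_{\beta_i}$ consist of the occurrence whose guard is false. The clauses and the antecedent force these values, so this is a support.

Conversely, take a support. Each defined $S_{\beta_i}$ contains a negative occurrence of $\Box p_i$. Choose the values of the $a_i$ so that the guard of one such occurrence is false. Give each negative $q_\alpha$ the value of its guard, and make all $q_{\beta_i}$ false. The clauses and the antecedent then hold for all values of $\vec b$, and hence so does $\psi$.
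\end{proof}

\section{Remarks}

Removing the sum does not by itself secure conflict tolerance. With $\CSsch$, a single term $u$ justifies both $\bot\to p$ and $\bot\to\lnot p$, since a proof of the second formula is a substitution instance of a proof of the first. Then $t:\bot$ implies $u\cdot t:p$ and $u\cdot t:\lnot p$. So $\JNC$ proves \textbf{jd}, and with it $\lnot(s:A\land t:\lnot A)$. The separation of \textbf{noc} from \textbf{jd} in~\cite[Sect.~7]{FGLS} therefore needs a condition beyond axiomatic appropriateness. By Lemma~\ref{l:tol}, homogeneity is sufficient. This is why we proved Theorem~\ref{th:main} for all separated and rich specifications, and not only for schematic ones.

One might have hoped that a conflict-tolerant $\JNC$ is the explicit counterpart of some familiar weak deontic logic, in the way that $\mathsf{JD}$ is the counterpart of $\mathsf{KD}$. For $\CSsh$ our theorem excludes this. No decidable modal logic, normal or not, has exactly the realizable formulas as its theorems, even at modal depth two.

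Our methods leave two cases open: realizability at modal depth one, and realizability when each constant justifies at most one formula. Specifications of the latter kind are separated but not rich.

\section{Conclusion}

With one constant per scheme, the sum makes the difference between realizing a standard modal logic and realizing an undecidable set of formulas. We have established the following.
\begin{enumerate}
\item For each sum-free logic of Section~\ref{s:syn}, with a separated and rich $\CS$, realizability of theorems of $\mathsf K$ of modal depth two is undecidable.
\item In the same setting, the size of realizations has no computable bound.
\item These results apply to $\mathsf{LP}^-$ with one constant per scheme, and to the conflict-tolerant logic $\JNC$ with $\CSsh$.
\item For $\Jm$ with an axiomatically appropriate $\CS$, and for $\JNC$ if $\CS$ is also homogeneous, the normally realizable formulas are those that have a support. They form a $\Sigma^p_2$-complete set.
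\end{enumerate}

\end{document}
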